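\documentclass[10pt,twocolumn,twoside]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,cite}
\newtheorem{rem}{Remark}
\newtheorem{theo}{Theorem}
\newtheorem{ass}{Assumption}
\newtheorem{prop}{Proposition}

\begin{document}
\allowdisplaybreaks

\title{A Short Proof of Tightness for a Convex Relaxation in HVAC Temperature Control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper revisits the convex relaxation proposed by Zhang, Shi, Yan, Malkawi and Li for steady-state temperature control in buildings, with heat transfer between zones ignored. Their main theorem states that the relaxation is tight when holding each zone at its set point requires at least the minimum flow rate. Firstly, we prove this theorem from one inequality and a change in a single variable. The proof uses no multipliers, derivatives, convexity or constraint qualification, and treats cooling and heating together. The same argument gives a necessary and sufficient condition for tightness. Secondly, for constant disturbances, a strictly convex cost and Slater's condition, we prove directly that their decentralized controller drives this model to the optimum. The limiting temperatures and flow rates are unique, and an example shows that the limiting multipliers need not be.
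\end{abstract}

\section{Introduction}
Heating Ventilation and Air Conditioning (HVAC) systems take a large share of the energy used in buildings, so their controllers have to weigh comfort against consumption. One obstacle is that the heat delivered to a zone is the product of a flow rate and a temperature difference. Even the steady-state optimization problem is therefore nonconvex.

Approaches to multi-zone HVAC optimization include passivity-based design~\cite{Hat17}, decentralized optimization over a time horizon~\cite{YanHS19}, and the convex relaxation of Zhang \emph{et al.}~\cite{Zha16,Zha17}. The last one replaces each heat balance equation by an inequality. It rests on~\cite[Theorem~1]{Zha17}, which says that, under an assumption on the set points, these inequalities are equalities at the optimum. The proof there invokes convexity and Slater's condition, writes the Karush-Kuhn-Tucker (KKT) conditions with six families of multipliers, and examines three sign patterns of the multipliers in two operating modes. We are not aware of a different proof.

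On the other hand, it is classical to prove tightness by improving every point at which a relaxed constraint is slack. Representative work includes monotonicity analysis~\cite{PapW00}, the criterion in~\cite[Exercise~4.6]{BoyV04}, and the cost-reducing paths used for optimal power flow, see~\cite{ZhoL21}. We borrow this strategy. The criterion in~\cite{BoyV04} does not apply as it stands, since it needs one fixed variable that can always be moved with profit. Here the flow rate can be blocked by its lower bound, and the cost need not be monotone in the temperature.

\textbf{Contribution of this paper.} We write the heat balance as a product of two positive factors. The assumption on the set points then says at once that, at a slack point, one factor can be lowered with profit. This proves~\cite[Theorem~1]{Zha17} in full, under fewer hypotheses and with no auxiliary result. The proof in~\cite{Zha17} ends with a comparison against the same set point and minimum flow rate; what we remove is the duality argument and case analysis leading to it.

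After the problem setup (Section~\ref{se:setup}), the whole proof is given in Section~\ref{se:proof}. The remaining parts are supplements. Section~\ref{se:ext} characterizes tightness exactly. Section~\ref{se:alg} derives the closed-loop result~\cite[Theorem~2]{Zha17} for constant disturbances, under the convexity and Slater hypotheses of~\cite{Zha17} and without an invariance principle. Its uniqueness claim has to be restricted to temperatures and flow rates, as we show by an example. The second method in~\cite{Zha17} involves no relaxation and is not treated.

\noindent\emph{Notation:} A dot denotes a time derivative and $\|\cdot\|$ is the Euclidean norm. For $\lambda\ge0$, the projection $(h)^+_\lambda$ equals $0$ if $\lambda=0$ and $h<0$, and equals $h$ otherwise.

\section{Problem Setup}\label{se:setup}

\subsection{Thermal dynamic model}
Let $\mathcal N$ be a finite set of zones. Following~\cite[Eq.~(3)]{Zha17}, the temperature $T_i$ of zone $i\in\mathcal N$ obeys
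\begin{equation}\label{equ:plant}
C_i\dot T_i=\frac{T^o-T_i}{R_i}+c_am_i(T^s-T_i)+Q_i .
\end{equation}
The input $m_i$ is the flow rate of air supplied at temperature $T^s$. The disturbances are the outdoor temperature $T^o$ and the heat gain $Q_i$. The capacitance $C_i$, resistance $R_i$ and specific heat $c_a$ are positive.

Each zone has a set point $T_i^{set}$ inside a comfort range $[T_i^{min},T_i^{max}]$. Either $T^s$ lies below all comfort ranges (cooling mode, $\sigma=1$), or it lies above them (heating mode, $\sigma=-1$). By~\eqref{equ:plant}, holding zone $i$ at temperature $Z_i$ takes the flow rate
\[
f_i(Z_i)=\frac{\frac{T^o-Z_i}{R_i}+Q_i}{c_a(Z_i-T^s)} .
\]

\subsection{The optimization problem and its relaxation}
The cost of zone $i$ adds discomfort, coil energy and fan energy:
\[
J_i=\tfrac12r_i(Z_i-T_i^{set})^2+\kappa m_i|Z_i-T^s|+\tfrac12\rho m_i^2
\]
where $r_i,\kappa,\rho>0$ (in~\cite{Zha17}, $\kappa=wc_a/\eta$ and $\rho=ws\phi$). The steady-state problem~\cite[Eq.~(4)]{Zha17} is
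\begin{subequations}\label{equ:opt}
\begin{gather}
\min_{Z_i,m_i}\ J=\sum\nolimits_{i\in\mathcal N}J_i\\
\text{s. t. } f_i(Z_i)=m_i \label{equ:bal}\\
T_i^{min}\le Z_i\le T_i^{max},\quad m_i^{min}\le m_i\le m_i^{max}\label{equ:box}\\
\sum\nolimits_{i\in\mathcal N}m_i\le\overline m\label{equ:tot}
\end{gather}
\end{subequations}
where $i\in\mathcal N$ and $m_i^{min}\ge0$. As in~\cite{Zha17}, it is assumed feasible. The \emph{relaxation}~\cite[Eq.~(5)]{Zha17} replaces~\eqref{equ:bal} by
\begin{equation}\label{equ:rel}
f_i(Z_i)\le m_i,\quad i\in\mathcal N.
\end{equation}
It is \emph{tight} if each of its optimal solutions satisfies~\eqref{equ:bal}. Its feasible set is compact and contains that of~\eqref{equ:opt}. Hence it has an optimal solution, and tightness means that the two problems have the same optimal solutions.

\section{Tightness of the Relaxation}

\subsection{A direct proof}\label{se:proof}
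We need only the following part of~\cite[Assumption~1]{Zha17}.

\begin{ass}\label{ass:1}
$f_i(T_i^{set})\ge m_i^{min}$ for all $i\in\mathcal N$.
\end{ass}

In words, the minimum ventilation alone does not push any zone past its set point. Measure temperatures from the supply air by $x_i=\sigma(Z_i-T^s)>0$, and let $x_i^{set}$ and $[x_i^{min},x_i^{max}]$ be the images of the set point and the comfort range. In both modes,
\begin{gather}
f_i(Z_i)=\frac{a_i}{x_i}-b_i\label{equ:f}\\
J_i=\tfrac12r_i(x_i-x_i^{set})^2+\kappa m_ix_i+\tfrac12\rho m_i^2\label{equ:J}
\end{gather}
where $a_i=\frac{\sigma}{c_a}\big(\frac{T^o-T^s}{R_i}+Q_i\big)$ and $b_i=\frac{1}{c_aR_i}>0$.

\begin{theo}\label{thm:1}
If Assumption~\ref{ass:1} holds, then the relaxation of problem~\eqref{equ:opt} is tight.
\end{theo}
\begin{proof}
Take a feasible point of the relaxation with $f_i(Z_i)<m_i$ for some $i$. By~\eqref{equ:f} and Assumption~\ref{ass:1},
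\begin{equation}\label{equ:key}
x_i(m_i+b_i)>a_i\ge x_i^{set}(m_i^{min}+b_i).
\end{equation}
So $x_i>x_i^{set}$ or $m_i>m_i^{min}$. Lower one such variable slightly. The strict inequality $f_i(Z_i)<m_i$ persists, the variable stays in its range, and the total flow does not grow, so the point stays feasible. No term of~\eqref{equ:J} increases, and one of the two squares strictly decreases. Hence the point was not optimal.
\end{proof}

\begin{rem}
In~\cite{Zha17}, tightness is phrased for solutions of the KKT conditions. Under the hypotheses made there, these are exactly the optimal solutions, so Theorem~\ref{thm:1} contains~\cite[Theorem~1]{Zha17}. We have not used Slater's condition, the convexity requirement $r_i\rho>\kappa^2$, or the ordering of $T_i^{set}$ and $T^o$.
\end{rem}

\begin{rem}
Only one zone is changed, so $T^s,\sigma,\kappa,\rho$ may depend on $i$. This covers the community of houses in~\cite[Section~III-D]{Zha17}. The proof also works when the fan cost is replaced by any function that strictly increases in each $m_i$, such as the cubic law $(\sum_im_i)^3$.
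\end{rem}

\subsection{An extension}\label{se:ext}
The argument shows how far Assumption~\ref{ass:1} can be weakened. At $m_i=m_i^{min}$, the cost~\eqref{equ:J} has the unique minimizer
\[
\hat x_i=\max\{x_i^{min},\ x_i^{set}-\kappa m_i^{min}/r_i\}
\]
on $[x_i^{min},x_i^{max}]$, and it strictly increases to the right of $\hat x_i$.

\begin{prop}
The relaxation of problem~\eqref{equ:opt} is tight if and only if $a_i\ge\hat x_i(m_i^{min}+b_i)$ for all $i\in\mathcal N$.
\end{prop}
\begin{proof}
Suppose the condition holds and zone $i$ is slack. As in~\eqref{equ:key}, either $m_i>m_i^{min}$, or $m_i=m_i^{min}$ and $x_i>\hat x_i$. Lowering $m_i$ or $x_i$, respectively, improves the point as before.

Suppose the condition fails for zone $i$. The pair $(\hat x_i,m_i^{min})$ then satisfies~\eqref{equ:rel} strictly and uses the least possible flow, so it can be substituted into any feasible point. Since $J_i$ strictly increases in $m_i$, this pair is the unique minimizer of $J_i$ under~\eqref{equ:box}. Every optimal solution of the relaxation thus contains it and violates~\eqref{equ:bal}.
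\end{proof}

\section{The Decentralized Algorithm}\label{se:alg}

\subsection{Convergence}
We now add the remaining hypotheses of~\cite{Zha17}.

\begin{ass}\label{ass:2}
The relaxation satisfies Slater's condition, and $r_i\rho>\kappa^2$ for all $i\in\mathcal N$.
\end{ass}

Let $z$ collect all $x_i,m_i$, and write the constraints of the relaxation as $g_l(z)\le0$. Those from~\eqref{equ:box}-\eqref{equ:tot} are affine. Those from~\eqref{equ:rel} have $g_l=a_i/x_i-b_i-m_i$, which is convex for $x_i>0$ because Assumption~\ref{ass:1} gives $a_i>0$. We call their multipliers $\zeta_i$ and let $\lambda$ collect all multipliers.

By Assumption~\ref{ass:2}, the constant Hessian of $J$ has smallest eigenvalue $\alpha>0$. So the relaxation has a unique optimal solution $z^*$, which by Theorem~\ref{thm:1} is the unique optimal solution $(Z^*,m^*)$ of~\eqref{equ:opt}. Put $L(z,\lambda)=J(z)+\lambda^\top g(z)$. For a differentiable convex problem with Slater's condition, the KKT conditions characterize optimality~\cite[Section~5.5.3]{BoyV04}. Hence the KKT points form the nonempty set $\{z^*\}\times\Lambda$, where
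\[
\Lambda=\{\lambda\ge0:\ \nabla_zL(z^*,\lambda)=0,\ \lambda^\top g(z^*)=0\}.
\]

In these variables, the controller~\cite[Eq.~(7)]{Zha17} reads
\begin{equation}\label{equ:ctrl}
\dot z_p=-k_p\frac{\partial L}{\partial z_p},\qquad
\dot\lambda_l=k_l'\,(g_l(z))^+_{\lambda_l}
\end{equation}
with gains $k_p,k'_l>0$, on the domain
\[
D=\{(z,\lambda):\ x_i>0\ \forall i,\ \lambda\ge0\}.
\]
Solutions are absolutely continuous and satisfy~\eqref{equ:ctrl} almost everywhere. A Lipschitz vector field projected onto a closed convex polyhedron has a unique such solution from each initial point~\cite[Theorem~2.5]{NagZ96}, \cite[Proposition~2.2]{CheMC16}. Applying this after a smooth cutoff, a solution of~\eqref{equ:ctrl} exists and continues as long as it stays in a compact subset of $D$.

\begin{theo}\label{thm:2}
Let $T^o,Q_i$ be constant and let Assumptions~\ref{ass:1}-\ref{ass:2} hold. The equilibria of~\eqref{equ:plant} and~\eqref{equ:ctrl} are the points with $T=Z=Z^*$, $m=m^*$ and $\lambda\in\Lambda$. Each is Lyapunov stable, and every trajectory with $(z(0),\lambda(0))\in D$ exists for all $t\ge0$ and converges to one of them. In particular, if $\Lambda$ is a single point, the equilibrium is unique and asymptotically stable.
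\end{theo}

In~\cite{Zha17}, convergence of~\eqref{equ:ctrl} is quoted from~\cite{FeiP10,CheMC16}, which use invariance principles for hybrid or discontinuous systems. We keep their Lyapunov function, which goes back to~\cite{ArrHU58}, and the recentering at a limit point used in~\cite{CheMC16}. A one-sided form of Barbalat's argument replaces the invariance principle. We also check that trajectories avoid the pole of $f_i$.

\begin{proof}
\emph{1) Dissipation.} Fix $\lambda^*\in\Lambda$ and define
\[
V=\sum_p\frac{(z_p-z_p^*)^2}{2k_p}+\sum_l\frac{(\lambda_l-\lambda_l^*)^2}{2k'_l}.
\]
The projection acts only when $\lambda_l=0$ and $g_l<0$, and then $(\lambda_l-\lambda_l^*)g_l\ge0$. Using this and the convexity of $L(\cdot,\lambda)$,
\begin{align*}
\dot V&\le(z^*-z)^\top\nabla_zL(z,\lambda)+(\lambda-\lambda^*)^\top g(z)\\
&\le L(z^*,\lambda)-L(z,\lambda^*)\le-\tfrac\alpha2\|z-z^*\|^2 .
\end{align*}
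The last step holds since $L(z^*,\lambda)\le L(z^*,\lambda^*)$ and $z^*$ minimizes the $\alpha$-strongly convex function $L(\cdot,\lambda^*)$. Thus $(z^*,\lambda^*)$ is stable, $(z,\lambda)$ is bounded, and $\|z-z^*\|^2$ is integrable. The only possibly unbounded terms in $\dot z$ are positive multiples of $\zeta_ia_i/x_i^2\ge0$. So there is $M>0$ with
\begin{equation}\label{equ:one}
\dot z_p\ge-M\quad\text{for all }p.
\end{equation}

\emph{2) Existence for all time.} Suppose the solution ends at a finite time $\tau$. By~\eqref{equ:one} and boundedness, each $x_i$ has a limit at $\tau$. One limit must be $0$, as otherwise the solution would continue. For that zone, \eqref{equ:one} gives $x_i(t)\le M(\tau-t)$, so $\int_0^\tau dt/x_i=\infty$. But $\dot\zeta_i$ is at least a fixed positive multiple of $a_i/x_i-b_i-m_i$. This contradicts the boundedness of $\zeta_i$.

\emph{3) Convergence of $z$.} Suppose $|z_p(t)-z_p^*|\ge\epsilon>0$ at some time $t\ge\epsilon/(2M)$. By~\eqref{equ:one}, $|z_p-z_p^*|\ge\epsilon/2$ on an interval of length $\epsilon/(2M)$, which starts at $t$ if $z_p(t)>z_p^*$ and ends at $t$ otherwise. Integrability excludes this for large $t$. Hence $z\to z^*$.

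\emph{4) Convergence of $\lambda$.} If $g_l(z^*)<0$, then $\lambda_l$ is eventually $0$. If $g_l(z^*)=0$, then $|\dot\lambda_l|\le k_l'|g_l(z)|\to0$. Choose $t_n\to\infty$ with $\lambda(t_n)\to\bar\lambda$. It follows that $\bar\lambda^\top g(z^*)=0$, and that $\lambda(t_n+t)\to\bar\lambda$ uniformly for $t\in[0,1]$. Integrating $\dot z$ over $[t_n,t_n+1]$ and letting $n\to\infty$ gives $\nabla_zL(z^*,\bar\lambda)=0$, so $\bar\lambda\in\Lambda$. With $\lambda^*=\bar\lambda$, the function $V$ is nonincreasing and tends to $0$ along $t_n$. Hence $\lambda\to\bar\lambda$.

\emph{5) The temperatures.} Theorem~\ref{thm:1} gives $a_i=x_i^*(m_i^*+b_i)$. For $e_i=\sigma(T_i-Z_i^*)$, equation~\eqref{equ:plant} therefore becomes
\[
\frac{C_i}{c_a}\dot e_i=-(m_i+b_i)e_i-(m_i-m_i^*)x_i^* .
\]
This equation is linear in $e_i$, so its solution exists for all $t\ge0$. If $|m_i-m_i^*|\le\delta\le b_i/2$ for $t\ge t_0$, then $m_i+b_i\ge b_i/2$ and
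\[
|e_i(t)|\le|e_i(t_0)|\exp\Big(-\frac{t-t_0}{2R_iC_i}\Big)+\frac{2\delta x_i^*}{b_i}.
\]
Together with steps 1 and 3, this gives stability and $e_i\to0$. Finally, the equilibria of~\eqref{equ:ctrl} are exactly the KKT points, and at these $\dot e_i=0$ if and only if $e_i=0$.
\end{proof}

\begin{rem}
Theorem~\ref{thm:2} applies anew after a step change of $T^o,Q_i$ that preserves the assumptions. Slowly varying disturbances are treated in~\cite{Zha17} as frozen, and are covered here in that sense only. No tracking bound is claimed.
\end{rem}

\subsection{An illustrating example}
Theorem~2 of~\cite{Zha17} asserts that the whole equilibrium is unique. This can fail for the multipliers. Take one zone in the cooling mode, in normalized units, with
\begin{gather*}
T^s=Q=0,\quad T^o=4,\quad c_a=R=r=\kappa=T^{set}=1\\
\rho=\overline m=2,\quad \tfrac12\le Z\le2,\quad 1\le m\le3 .
\end{gather*}
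Then $f(Z)=4/Z-1$. Assumptions~\ref{ass:1}-\ref{ass:2} hold, with Slater point $(Z,m)=(1.6,1.8)$, and $T^{set}<T^o$. At $(Z,m)=(2,1)$, the active constraints are $f(Z)\le m$, $Z\le2$ and $m\ge1$. With respective multipliers $\zeta,\nu,\mu\ge0$, stationarity reads
\[
2-\zeta+\nu=0,\qquad 4-\zeta-\mu=0 .
\]
Every $\zeta\in[2,4]$ gives a solution. The equilibria thus form a segment, along which the temperature and the flow rate are constant, in agreement with Theorem~\ref{thm:2}.

\section{Conclusion and Future Work}
Under Assumption~\ref{ass:1}, the relaxation of~\cite{Zha17} is tight for one reason: a zone with a slack heat balance either receives more than the minimum air flow or is conditioned past its set point, and either excess can be trimmed. Future work includes bounding the tracking error under time-varying disturbances, and designing decentralized controllers from similar relaxations when heat transfer between zones is retained.

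\end{document}
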